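# Partial information decomposition: the approximation threshold of the redundancy bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redundancy bottleneck (RB) measures how much information about a target can be extracted from $n$ sources while leaking at most $R$ bits about which source was used. At $R=0$ it equals Blackwell redundancy. For equally weighted sources and $R<\log n$, a trivial solution reveals everything with probability $R/\log n$ and nothing otherwise. It attains at least the fraction $R/\log n$ of the optimum. We show that, unless P = NP, no polynomial-time algorithm guarantees a larger constant fraction. This holds for every fixed $n\ge2$ and every fixed $0\le R<\log n$, when the finite alphabets are part of the input. In fact, it is NP-hard to tell whether the sources are almost completely redundant, or whether every group of two or more of them has an almost trivial RB curve.

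## I. Introduction

A recurring question about multivariate systems is whether different parts carry the same information. The *partial information decomposition* (PID) makes this question quantitative, by asking how much information about a target $Y$ is shared by sources $X_1,\dots,X_n$ [1]. Kolchinsky's *Blackwell redundancy* answers it with the most informative channel that every source can simulate [2]. Its exact computation in Ref. [2] enumerates the vertices of a polytope, which can take exponential time.

The *redundancy bottleneck* (RB) [3] relaxes this definition in the manner of the information bottleneck [4]. The extracted variable may leak $R$ bits about the identity of the source. For $R>0$ the resulting measure is continuous, and it can be optimized by an iterative algorithm. Ref. [3] also uses it to find groups of redundant sources without searching over subsets. As noted there, the algorithm may stop at a local optimum. This leaves open what an efficient algorithm can guarantee, and whether allowing leakage makes the problem easier.

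In this paper, we settle both questions in the worst case, for equally weighted sources with finite alphabets. A bottleneck variable that simply erases its input at random achieves the approximation ratio $R/\log n$. We prove that any constant improvement is NP-hard, for every fixed $n\ge 2$ and $0\le R<\log n$. This remains true if the algorithm may leak $R$ bits but is compared only with the best solution that leaks nothing. One family of systems gives the lower bound at all rates and for all groups of sources.

The main step is a hardness theorem for constraint systems. Its soundness holds against locally consistent distributions whose supports may be any fixed power of the number of constraints.

Section II reviews the RB and earlier work. Section III states the results, Section IV describes the hard systems, and Section V discusses limitations. The Appendix contains the proofs.

## II. Background

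### A. Blackwell Redundancy and the RB

A *system* consists of a distribution $p_Y$ and channels $p_{X_1|Y},\dots,p_{X_n|Y}$ on finite alphabets, given as tables of rational numbers. We write $N=|\mathcal Y|+\sum_s|\mathcal X_s|$. Logarithms are in base 2.

The Blackwell redundancy $I_\cap$ is the largest $I(Q;Y)$ over channels $p_{Q|Y}$ that can be obtained by stochastic processing of each $p_{X_s|Y}$.

Let $S$ be uniform on $\{1,\dots,n\}$ and independent of $Y$. We use these equal weights throughout, as do the examples of Ref. [3]. Let $Z$ be the output of channel $S$. The RB is

$$I_{\rm RB}(R)=\max_{Q:\,Q-(Z,S)-Y} I(Q;Y|S)\quad\text{where}\quad I(Q;S|Y)\le R. \tag{1}$$

The objective is called *prediction*, and the constrained term is called *compression*. It suffices to consider finite $Q$, and [3]

$$I_\cap=I_{\rm RB}(0)\le I_{\rm RB}(R)\le \bar I:=\frac1n\sum_s I(X_s;Y). \tag{2}$$

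### B. Computational Complexity

For jointly Gaussian systems, Blackwell redundancy reduces to a convex program [5]. For discrete systems, the closest lower bounds that we know are due to Bruno and Vaccaro [6]. They prove that the ordinary information bottleneck and the privacy funnel are NP-hard to approximate within an additive error that is inverse polynomial in the alphabet size. We know of no published hardness result for the RB. The gap proved below is of order $\log N$ bits, the largest possible order.

### C. Probabilistically Checkable Proofs

We use two standard forms of the PCP theorem.

**Fact 1** [7]. There is a constant $\gamma>0$ for which it is NP-hard to distinguish 3-colorable graphs from *far* graphs, in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

**Fact 2** (PCPs of proximity [8, 9]). For every $\theta>0$, there are $\rho_0\in(0,1)$ and a polynomial-time algorithm that turns a Boolean circuit into a 3-CNF formula on its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an assignment violates less than a fraction $\rho_0$ of the clauses, its input part is within relative Hamming distance $\theta$ of an accepted input.

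## III. Approximation Threshold

### A. The Erasure Bottleneck

For $0\le R\le\log n$, let $Q=(S,Z)$ with probability $R/\log n$, and let $Q$ be an erasure symbol otherwise. Its compression is $R$ and its prediction is $(R/\log n)\bar I$. Therefore,

$$\frac{R}{\log n}\,\bar I\;\le\; I_{\rm RB}(R)\;\le\;\bar I. \tag{3}$$

Every RB curve thus lies between a diagonal line and a horizontal line.

### B. Two Indistinguishable Extremes

Our main result is that curves near these two lines cannot be told apart efficiently, unless P = NP.

**Theorem 1.** *Fix $n\ge2$ and $0<\epsilon<1/2$. For some $c_1>0$, the following promise problem is NP-hard. The input is a system of $n$ sources and an integer $\ell\ge c_1\log N$, with $(1-\epsilon)\ell\le I(X_s;Y)\le\ell$ for all $s$. The task is to distinguish two cases:*

*(a) $I_\cap\ge(1-\epsilon)\ell$.*

*(b) Every group of $n'\ge2$ of the sources, equally weighted, satisfies*

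$$I_{\rm RB}(R)\le\Big(\frac{R}{\log n'}+\epsilon\Big)\ell\qquad\text{for all }R\ge0.$$

In case (a), all $n$ sources share nearly all of their information. In case (b), no two of them share more than $\epsilon\ell$ bits. Finding redundant groups is therefore hard even when $n$ is a constant, so that there are few groups to examine.

The slack in case (a) cannot be removed. Equality $I_\cap=\bar I$ forces the optimal $Q$ to be sufficient for every source. It therefore holds exactly when all sources can simulate one another, which can be tested by linear programming.

### C. The Optimal Ratio

By Eq. (3), the erasure bottleneck attains the fraction $R/\log n$ of the optimum. This guarantee is the best possible.

**Theorem 2.** *Fix $n\ge2$, $0\le R<\log n$, and $0<\epsilon\le1-R/\log n$. Unless P = NP, no polynomial-time algorithm does any of the following on all systems of $n$ equally weighted sources:*

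*(i) output a number between $(R/\log n+\epsilon)I_\cap$ and $I_{\rm RB}(R)$;*

*(ii) output a channel $p_{Q|SZ}$ with compression at most $R$ and prediction at least $(R/\log n+\epsilon)I_\cap$;*

*(iii) estimate $I_{\rm RB}(R)$ within $c_2\log N$ bits, for a suitable $c_2>0$ depending on $n$ and $R$.*

Since $I_\cap\le I_{\rm RB}(R)$, parts (i) and (ii) also hold with $I_{\rm RB}(R)$ in place of $I_\cap$.

Theorem 1 applies equally to the Lagrangian $\max_Q[I(Q;Y|S)-I(Q;S|Y)/\beta]$ optimized in Ref. [3]. At $\beta=1/\ell$, it is at least $(1-\epsilon)\ell$ in case (a) and at most $\epsilon\ell$ in case (b).

## IV. Construction of Hard Systems

### A. Sparse Strategies

A *constraint system* of arity $k$ has variables with finite alphabets, and a set $\Omega$ of constraints with a rational probability distribution $\pi$. Each $\omega\in\Omega$ names variables $v_1(\omega),\dots,v_k(\omega)$ and a nonempty set of *allowed labels* $\sigma=(\sigma_1,\dots,\sigma_k)$.

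The system is *balanced* if, under a uniform allowed label of any $\omega$, each $\sigma_j$ is uniform on the alphabet of $v_j(\omega)$. It is *uniformly satisfiable* if some random assignment $\Xi$ of all variables restricts to a uniform allowed label on every constraint.

An *$L$-strategy* gives each variable $v$ a distribution $\lambda_v$ supported on at most $L$ values. It gives each constraint a coupling of the distributions of its variables. Its *value* is the probability that a constraint drawn from $\pi$ receives an allowed label.

**Example.** Consider 3-coloring, with one constraint per edge. A 1-strategy is an ordinary coloring. However, every graph has a 2-strategy of value 1: make each $\lambda_v$ uniform on the same two colors, and couple the ends of each edge so that they differ. Ordinary hardness can thus disappear already at $L=2$.

We need hardness to persist when $L$ is much larger than the number of constraints.

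**Theorem 3.** *There is an absolute constant $\delta>0$ such that the following holds for every fixed $C\ge1$. From a graph of sufficiently large size $m$, one can compute in polynomial time a balanced constraint system of arity 8, with its allowed labels listed, and an integer $L$. They satisfy $|\Omega|\ge m$ and $|\Omega|^C\le L\le m^{O(1)}$. If the graph is 3-colorable, the system is uniformly satisfiable. If the graph is far, every $L$-strategy has value at most $1-\delta$.*

The proof has two layers, both built from known ideas.

The outer layer identifies a polynomial in a short list from its derivatives at one point. This is the lossless expansion of multiplicity codes, proved by Kalev and Ta-Shma [10] following Kopparty [11]. Hair and Sahai [12] recently used it to pass sparse labels between points and lines in a reduction to the shortest vector problem.

The inner layer shortens the labels to $O(\log m)$ symbols. It uses Nisan–Wigderson designs [13] and the reconstruction argument behind Trevisan's extractor [14]. Uniform satisfiability comes from secret sharing and from permuting colors, as in zero-knowledge proofs [15]. The use of zero knowledge in hardness of approximation goes back to Feige and Kilian [16].

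### B. From Constraints to Sources

Take a balanced system of arity 8. Add a variable $v_0$ with only one value, and let it occupy position $0$ of every constraint. Draw $\omega\sim\pi$, a uniform allowed label $\sigma$, and an independent uniform $j\in\{0,\dots,8\}$. Define

$$A=(\omega,\sigma),\qquad B=(v_j(\omega),\sigma_j),\qquad W=(\omega,j,\sigma_j). \tag{4}$$

If sparse strategies fail, observers of $A$ and of $B$ cannot concentrate their beliefs about $W$ on the same small set.

**Theorem 4.** *Suppose that every $L$-strategy of a balanced system of arity 8 has value at most $1-\delta$. Let $P_A$ be any mixture of $r$-fold products of posteriors $p_{W|A=a}$, and $P_B$ any mixture of $r$-fold products of posteriors $p_{W|B=b}$. Then every set $T$ with $|T|\le L/r$ satisfies*

$$\sum_{w\in T}\min\{P_A(w),P_B(w)\}\le 2e^{-r\delta^2/2592}.$$

The proof uses tests between convex sets of distributions [17]. It plays the role of parallel repetition for no-signaling strategies [18].

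### C. The Target

Take independent copies $(A_{si},B_{si},W_{si})$ of Eq. (4), for $s\le n$ and $i\le r$. Let $U$ be independent and uniform on $\{0,1\}^\ell$. Define

$$\mathbf W=\big(U,(W_{si})_{s,i}\big),\qquad X_s=\big(U,(A_{si})_i,(B_{s'i})_{s'\ne s,\,i}\big),\qquad Y=(\Phi,\Phi(\mathbf W)). \tag{5}$$

Here $\Phi$ is an independent random hash function into $\{0,1\}^\ell$, under which distinct outcomes collide with probability $2^{-\ell}$ [19]. Concretely, embed the outcomes of $\mathbf W$ in the smallest possible field of characteristic 2, multiply by a uniform field element, and keep $\ell$ bits.

After hashing, only posteriors concentrated on small sets give much information about $Y$. For a far graph, Theorem 4 implies that such posteriors reveal the source.

## V. Discussion

For equally weighted discrete sources, and assuming P $\neq$ NP, the best polynomial-time approximation ratio for the RB at rate $R<\log n$ is $R/\log n$. Allowing leakage makes Blackwell redundancy continuous, but it improves the worst-case guarantee only by what erasure already provides.

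The result concerns worst-case systems with growing alphabets, and the reduction has a large polynomial degree. It does not conflict with the success of the iterative algorithm on small examples, or with the Gaussian case [5]. It shows that a better guarantee must use some structure of the system. We have not determined the threshold for unequal weights or for a fixed target alphabet.

Finally, the hard systems separate Blackwell redundancy from the two-source redundancy of Ref. [20], which is given by a convex program. For $n=2$, Eq. (5) has $I(X_1,X_2;Y)\le\ell$. That redundancy is at least $I(X_1;Y)+I(X_2;Y)-I(X_1,X_2;Y)\ge(1-2\epsilon)\ell$ in both cases of Theorem 1.

## Appendix

Theorems 1 and 2 are derived from Theorems 3 and 4, whose proofs do not depend on them. We write $H_2$ for the binary entropy and TV for the total variation distance. The graph size $m$ is the larger of its numbers of vertices and edges, and is assumed large compared with all constants.

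### Proof of Theorem 1

*Parameters.* Choose $\eta>0$ with $n^2\eta\le1/2$ and $H_2(n^2\eta)+n^2\eta\le\epsilon/2$. Choose $r$ with $2e^{-r\delta^2/2592}\le\eta$. Apply Theorem 3 with $C=\lceil6nr/\epsilon\rceil$ to a graph from Fact 1, and put $\ell=\lfloor\log(L/r)\rfloor$. Then $\ell\ge(C/2)\log|\Omega|$, so

$$1+nr\log(9|\Omega|)\le\epsilon\ell,\qquad \log(2/\eta)\le\epsilon\ell/2. \tag{6}$$

The system (5) is computable in polynomial time, because $n$ and $r$ are constants and $2^\ell\le m^{O(1)}$. Since $\ell\ge\log m$, we have $\ell\ge c_1\log N$ for a constant $c_1>0$.

*Information in the sources.* Every outcome of $\mathbf W$ has probability at most $2^{-\ell}$. Two independent copies therefore have the same hash with probability at most $2^{1-\ell}$. This gives $H(\Phi(\mathbf W)|\Phi)\ge\ell-1$. If $V$ is any variable with $(V,\mathbf W)$ independent of $\Phi$, then $I(V;Y)=H(\Phi(\mathbf W)|\Phi)-H(\Phi(\mathbf W)|\Phi,V)$. Hence

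$$\ell-1-H(\mathbf W|V)\le I(V;Y)\le\ell. \tag{7}$$

Given either $A$ or $B$, the variable $W$ has at most $9|\Omega|$ possible values. Eqs. (6) and (7) now give $(1-\epsilon)\ell\le I(X_s;Y)\le\ell$.

*Colorable graphs.* In Eq. (4), generate $\sigma$ by restricting a uniformly satisfying assignment $\Xi$, drawn independently of $(\omega,j)$. The Markov condition $\Xi-A-W$ holds because $j$ is independent of $(\Xi,A)$. The condition $\Xi-B-W$ holds because, given $\Xi$ and $v=v_j(\omega)$, the law of $(\omega,j)$ depends only on $v$.

Let $Q$ consist of $U$ and the $nr$ independent assignments. Then $Q-X_s-Y$ for every $s$, so every source can simulate $p_{Q|Y}$. Also $H(\mathbf W|Q)\le nr\log(9|\Omega|)$. By Eqs. (6) and (7), $I_\cap\ge(1-\epsilon)\ell$.

*Far graphs.* Let $S$ be uniform on a group of $n'\ge2$ sources. Generate a finite $Q$ from $(S,X_S)$ by any channel with compression at most $R$. For $p(q,s)>0$, let $P_{qs}$ be the law of $\mathbf W$ given $Q=q$ and $S=s$. Define

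$$T_q=\{w: P_{qs}(w)>2^{-\ell}/\eta\text{ for some }s\},\qquad a=\Pr(\mathbf W\in T_Q).$$

Note that $|T_q|\le n\eta2^\ell\le L/r$. We bound prediction and compression in terms of $a$.

For $w\notin T_q$, the $P_{qs}$-mass of the outcomes with the same hash as $w$ has expectation at most $2^{-\ell}/\eta+2^{-\ell}\le2^{1-\ell}/\eta$. By Jensen's inequality,

$$H(\Phi(\mathbf W)|\Phi,Q,S)\ge(1-a)\big(\ell-\log(2/\eta)\big).$$

Since $\Phi$ is independent of $(Q,S)$, it follows that

$$I(Q;Y|S)\le a\ell+\log(2/\eta). \tag{8}$$

Next, take $s\ne s'$ and consider the block $(W_{s1},\dots,W_{sr})$. Its law under $P_{qs}$ is a mixture of products of posteriors given $A$. Its law under $P_{qs'}$ is a mixture of products of posteriors given $B$. Marginalization cannot decrease a sum of minima, so Theorem 4, applied to the projection of $T_q$, gives

$$\sum_{w\in T_q}\min\{P_{qs}(w),P_{qs'}(w)\}\le\eta. \tag{9}$$

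Let $S^*=S$ if $\mathbf W\in T_Q$, and $S^*=\bot$ otherwise. We guess $S^*$ from $(Q,Y)$ as follows. Look for $w\in T_Q$ with the observed hash. If there is none, answer $\bot$. Otherwise, answer the $s$ that maximizes $p(Q,s,w)$.

An element of $T_Q\setminus\{\mathbf W\}$ collides with $\mathbf W$ with probability at most $n\eta$. By Eq. (9), the remaining errors have probability at most

$$\sum_q\sum_{w\in T_q}\sum_{s<s'}\min\{p(q,s,w),p(q,s',w)\}\le\binom n2\eta.$$

The total error is at most $n^2\eta$. Moreover, $I(S^*;S)\ge a\log n'$. The independence of $S$ and $Y$, together with Fano's inequality, yields

$$R\ge I(Q,Y;S)\ge I(S^*;S)-H(S^*|Q,Y)\ge (a-n^2\eta)\log n'-H_2(n^2\eta).$$

Thus $a\le R/\log n'+\epsilon/2$. Eqs. (6) and (8) give case (b). ∎

### Proof of Theorem 2

Put $x=R/\log n$, and apply Theorem 1 with $\epsilon/4$. An output as in (i) is at least $(x+\epsilon)(1-\epsilon/4)\ell\ge(x+3\epsilon/4)\ell$ in case (a). It is at most $(x+\epsilon/4)\ell$ in case (b). It therefore distinguishes the two cases.

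The same bounds hold for the prediction of a channel as in (ii), which can be computed within $\epsilon/8$ in polynomial time.

For (iii), apply Theorem 1 with parameter $(1-x)/4$. The values of $I_{\rm RB}(R)$ in the two cases are separated by at least $(1-x)\ell/2\ge(1-x)c_1(\log N)/2$. ∎

### Proof of Theorem 3

We begin with two lemmas. The first is a version of the result of Refs. [10, 11], proved here in the form that we need.

**Lemma 1.** *Let $p$ be prime, and let $h,\Delta,D<p$ be positive integers. Let $T$ be a set of polynomials in $\mathbb F_p[\xi]$ of degree less than $\Delta$, with $|T|(D+1)\Delta<h^D$. There is a decoder that recovers each $f\in T$ from $\tau$ and $f(\tau+\xi)\bmod\xi^{D+1}$, for all but at most $(D+1)h\Delta$ values of $\tau\in\mathbb F_p$.*

*Proof.* For $P\in\mathbb F_p[y_0,\dots,y_D]$ of degree less than $h$ in each variable, write $P[f]=P(f,f',\dots,f^{(D)})$. This has degree less than $(D+1)h\Delta$. Requiring $P[f]=0$ for all $f\in T$ imposes fewer than $h^{D+1}$ linear conditions on the $h^{D+1}$ coefficients. So there is a nonzero solution $P_0$.

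While $P_i$ is nonconstant, let $P_{i+1}$ be its derivative in the highest-indexed variable that occurs. This derivative is nonzero because $h<p$, and the sequence ends in a nonzero constant. For $f\in T$, let $i(f)\ge1$ be the least index with $P_i[f]\ne0$. Call $\tau$ *good* for $f$ if $P_{i(f)}[f](\tau)\ne0$. At most $(D+1)h\Delta$ values are not good.

Suppose that $\tau$ is good for $f,g\in T$, and that their derivatives at $\tau$ agree up to order $D$. Then $i(f)=i(g)=:i$, since each is the least index for which $P_i$ is nonzero on these derivatives. Let $y_j$ be the highest variable in $P_{i-1}$. Differentiating $P_{i-1}[f]=0$ a total of $u\ge1$ times expresses $P_i[f]\,f^{(j+u)}$ as a fixed polynomial in $f,\dots,f^{(j+u-1)}$. The same identities hold for $g$. By induction, all derivatives of $f$ and $g$ agree at $\tau$. Their degrees are less than $p$, so $f=g$.

The decoder returns the unique member of $T$ that matches the data and for which $\tau$ is good, if there is one. Otherwise it returns $0$. ∎

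The second lemma restates Fact 2. A *table* is a function $\{0,1\}^b\to\mathbb Z_3$. A *comparison* reads two distinct entries from four tables $\Pi_0,\dots,\Pi_3$. It demands either that they be equal or that they differ.

**Lemma 2.** *There is an absolute constant $\rho>0$ with the following property. For every $M\ge2$, there are an integer $b$ with $\log M\le b=O(\log M)$, a map $\mathrm{Enc}$ from $\{0,1\}^M$ to tables, and a map $\mathrm{Dec}$ in the opposite direction. From any circuit with at most $M$ gates and three $M$-bit inputs, one can compute in polynomial time a distribution on comparisons such that:*

*(i) each entry is read with probability at most $4\cdot2^{-b}$;*

*(ii) if the circuit accepts $(a_1,a_2,a_3)$ and $\Pi_j=\mathrm{Enc}(a_j)$ for $j=1,2,3$, then some $\Pi_0$ makes all comparisons hold;*

*(iii) if the comparison fails with probability less than $\rho$, then the circuit accepts $(\mathrm{Dec}\,\Pi_1,\mathrm{Dec}\,\Pi_2,\mathrm{Dec}\,\Pi_3)$.*

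*Proof.* Take an explicit binary linear code of dimension $M$ and constant relative distance, whose length is a power of two polynomial in $M$. Let $E(a)$ consist of four equally long blocks: two copies of the codeword of $a$, a block of zeros, and a block of ones. For some absolute $\theta>0$, any two words $E(a)\ne E(a')$ have relative distance greater than $10\theta$, even after the three symbols are permuted separately in each. Indeed, different permutations disagree on one of the constant blocks.

Let $\mathrm{Enc}(a)$ repeat $E(a)$ to length $2^b$, with $b$ chosen below. Let $\mathrm{Dec}$ return the $a$ whose encoding is nearest, up to a permutation of symbols.

Apply Fact 2, with this $\theta$, to a circuit that accepts exactly the triples $(E(a_1),E(a_2),E(a_3))$ for which the given circuit accepts $(a_1,a_2,a_3)$. Then apply the textbook reduction from 3-SAT to 3-coloring. It has a palette triangle with vertices $0,1,2$, a triangle $(y,\bar y,2)$ for each variable, and a gadget of constant size for each clause. Associate with each clause its gadget, the triangles of its variables, and the palette. These contain at most $c_0$ edges, for an absolute constant $c_0$.

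Perform one of three tests, each with probability $1/3$:

1. Pick a random clause and a random associated edge. Demand that its ends differ.
2. Pick a random input vertex. Demand that it differ from palette vertex $2$.
3. Pick a random entry of $\Pi_1,\Pi_2,\Pi_3$. Demand that it equal the color of the corresponding input vertex.

The colors are stored in $\Pi_0$. Let $w_y$ be the probability that vertex $y$ is read, so that $\sum_yw_y\le2$. Choose $b=O(\log M)$, depending only on $M$, so that $2^{b-1}$ bounds the number of vertices. This number is at least the length of $E$. Give vertex $y$ its own $1+\lfloor2^{b-2}w_y\rfloor$ entries of $\Pi_0$, and read its color from a random one of them. This proves (i). Part (ii) holds because a satisfying assignment extends to a proper coloring.

For (iii), set $\rho=\min\{\rho_0/(3c_0),\theta/9\}$. Selecting one entry for each vertex, independently at random, preserves the expected failure probability. So for some coloring, each of the three tests fails with probability less than $3\rho$.

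Less than a fraction $\rho_0$ of the clauses then have a monochromatic associated edge. In particular the palette is proper, and we may permute the symbols in all tables so that it has colors $0,1,2$. Reading color $1$ as true and the others as false satisfies all remaining clauses. By Fact 2, the inputs are within distance $\theta$ of an accepted triple. By the second and third tests, each $\Pi_j$ is within $3(\theta+6\rho)\le5\theta$ of the corresponding $\mathrm{Enc}(a_j)$. Hence $\mathrm{Dec}\,\Pi_j=a_j$. ∎

*Parameters.* Fix a rational $\delta>0$ with $65\delta/\rho+\delta<\gamma/2$. Let $c\ge2$ be an integer constant, to be chosen in terms of $C$. Put

$$d=\lceil\sqrt{\log m}\,\rceil,\quad t=cd^2,\quad L=2^{\lfloor\delta t\rfloor},\quad h=2^d,\quad\Delta=d2^d,\quad D=2cd.$$

Take a prime $p$ between $2^{3d}$ and $2^{3d+1}$. For large $m$,

$$L(D+1)\Delta<h^D,\qquad (D+1)h\Delta/(p-1)\le\gamma/4. \tag{10}$$

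*The outer system.* Identify the vertices of the graph with distinct points of $\{0,\dots,2^d-1\}^d\subset\mathbb F_p^d$. There are two kinds of variables:

- A *point* $z\in\mathbb F_p^d$ takes as its value a $d$-variate polynomial $J$ of total degree at most $D$.
- A *line* $(u,w)$, with $u$ a vertex and $w\in\mathbb F_p^d$, takes as its value a univariate polynomial of degree less than $\Delta$.

A constraint $g$ consists of an edge $(u_1,u_2)$, a point $z$, and a nonzero $\tau\in\mathbb F_p$, all uniform and independent. Its variables are $z$ and the two lines $(u_j,w_j)$, where $w_j=(z-u_j)/\tau$. A label $(J,f_1,f_2)$ is allowed if $f_1(0)$ and $f_2(0)$ are distinct elements of $\{0,1,2\}$, and

$$f_j(\tau+\xi)\equiv J(\xi w_j)\pmod{\xi^{D+1}},\qquad j=1,2. \tag{11}$$

A proper coloring extends to a polynomial $P$ on $\mathbb F_p^d$ of total degree less than $\Delta$. Assign $P(u+\xi w)$ to each line. Assign the terms of degree at most $D$ in $P(z+\cdot)$ to each point. This satisfies every constraint.

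Now suppose that the graph is far, and consider an $L$-strategy. Apply Lemma 1 to the support of each line variable. Given $(u_j,w_j)$, the parameter $\tau$ is uniform among nonzero elements, and $f_j\sim\lambda_{(u_j,w_j)}$ is independent of it. By Eq. (10), each of the two decoders errs with probability at most $\gamma/4$.

Every triple $(z,\tau,J)$ defines a coloring of the whole graph. To color $u$, put $w=(z-u)/\tau$, run the decoder of $(u,w)$ on $\tau$ and $J(\xi w)$, and evaluate the result at $0$. Values outside $\{0,1,2\}$ are replaced by $0$. If the label is allowed and both decoders succeed, the sampled edge is properly colored. But $(z,\tau,J)$ is independent of that edge, because $J\sim\lambda_z$ for every constraint containing $z$. So the edge is properly colored with probability at most $1-\gamma$. We conclude that, for a far graph,

$$\text{every outer $L$-strategy has value at most }1-\gamma/2. \tag{12}$$

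The outer labels are too numerous to list. However, $J$ has only $\binom{d+D}{d}\le(e(1+2c))^d$ coefficients. The values can therefore be represented by $M$-bit strings, and each constraint can be decided by a circuit with at most $M$ gates, where $d\le\log M=O(d\log c)$. We let every string represent some value. Apply Lemma 2 to these circuits. Then

$$d\le b=O(d\log c), \tag{13}$$

with an absolute implied constant.

*Seeds and keys.* Choose a prime $b'\in[b,2b]$ and $t$ distinct polynomials of degree at most 2 over $\mathbb F_{b'}$. This is possible because $t\le b^3$. Let $\Gamma_1,\dots,\Gamma_t$ be their graphs over $b$ fixed arguments. These are $b$-element subsets of a universe of size at most $2b^2$, and any two share at most two elements.

A *seed* $\zeta$ assigns a bit to each element of the universe. Write $\zeta[i]\in\{0,1\}^b$ for its restriction to $\Gamma_i$. A *key* $\kappa$ consists of an index $i$ and an assignment of bits outside $\Gamma_i$. For $x\in\{0,1\}^b$, let $\zeta(\kappa,x)$ be the seed that extends $\kappa$ and has $\zeta[i]=x$. The map $(\kappa,x)\mapsto(i,\zeta)$ is a bijection. Define

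$$\Lambda_\kappa=\{\zeta(\kappa,x)[j]: x\in\{0,1\}^b,\ j\ne i\}.$$

For each $j\ne i$, the key fixes all but at most two bits of $\zeta[j]$. Thus $|\Lambda_\kappa|\le4t$.

Call a pair of keys $K=(\kappa_1,\kappa_2)$ *admissible* if $\Lambda_{\kappa_1}\cap\Lambda_{\kappa_2}=\emptyset$. For independent uniform keys, an intersection between two given indices requires at least $b-4$ pairs of independent bits to agree. The fraction of inadmissible pairs is therefore at most $t^22^{4-b}\le1/2$.

*The inner system.* An *object* is an outer variable or an outer constraint. An outer constraint $g$ determines four objects: $o_0=g$ and its variables $o_1,o_2,o_3$. They correspond to the four tables of Lemma 2.

A *cell* is a triple $(o,e,x)$, with $o$ an object, $e\in\{1,2\}$, and $x\in\{0,1\}^b$. Entry $x$ of the table of $o$ is represented as the sum in $\mathbb Z_3$ of its two *shares*, the cells $(o,1,x)$ and $(o,2,x)$.

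Each inner variable has a set of cells, and its value is an assignment of symbols in $\mathbb Z_3$ to those cells. There are three kinds:

- The *commitment* $(o,K)$, for an outer variable $o$ and admissible $K$, has the cells $(o,e,x)$ with $e\in\{1,2\}$ and $x\in\Lambda_{\kappa_e}$.
- The *joint commitment* $(g,K)$ has these cells for all four objects of $g$.
- The *word* $(o,e,\zeta)$ has the cells $(o,e,\zeta[1]),\dots,(o,e,\zeta[t])$.

To draw an inner constraint, draw $g$, an independent uniform admissible $K$, and a comparison for $g$ independently of $K$. It has eight variables. Four are the joint commitment $(g,K)$ and the commitments $(o_j,K)$, $j=1,2,3$. The other four are the words $(o,e,\zeta(\kappa_e,x))$, for $e=1,2$ and for the two entries $(o,x)$ read by the comparison. A label is allowed if its eight values agree on common cells and the two represented entries satisfy the comparison.

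*Size.* We have

$$m\le|\Omega|\le mp^{d+1}\cdot\big(t2^{2b^2}\big)^2\cdot2(4\cdot2^b)^2 .$$

By Eq. (13), $\log|\Omega|=O(d^2\log^2c)$ with an absolute implied constant. On the other hand, $\log L=\lfloor\delta cd^2\rfloor$. A large enough constant $c$ gives $L\ge|\Omega|^C$. Each constraint involves at most $32t+4=O(\log m)$ cells, so the whole system can be listed in polynomial time.

*Balance.* Allowed labels correspond to assignments of the cells of a constraint, subject to one condition. This condition says that a signed sum of four cells is zero, or that it is nonzero. Under a uniform allowed label, any set of cells that omits one of these four is uniform. No variable contains both shares of an entry, so the system is balanced.

*Colorable graphs.* Start from a satisfying outer assignment. Give each outer variable the encoding of its value, and each $g$ the table from Lemma 2(ii). Apply one uniformly random permutation of $\mathbb Z_3$ to all tables. Then split every entry, independently and uniformly, into two shares. This defines an assignment $\Xi$.

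Fix an inner constraint. Because of the permutation, the two entries that it reads are uniform among the pairs satisfying its comparison. Because $K$ is admissible, these are the only entries for which it involves both shares. Its label is therefore uniform on the allowed set.

*Far graphs.* Suppose that an inner $L$-strategy has value at least $1-\delta$. We construct an outer strategy that contradicts Eq. (12).

Regard the support of each word variable as a set of at most $L$ strings in $\mathbb Z_3^t$. Predict symbol $i$ from the preceding symbols by a plurality vote among the strings with that prefix. Break ties by a fixed rule, and predict $0$ if there are no such strings. This is the halving algorithm [21]. Each mistake at least halves the set of remaining strings, so every string in the support is mispredicted at no more than $\log L\le\delta t$ indices.

Let $\chi$ be an assignment to the cells $(o,e,x')$ with $e\in\{1,2\}$ and $x'\in\Lambda_{\kappa_e}$. We define a table $\hat\Pi(o,K,\chi)$. To obtain its entry $x$, consider for each $e$ the word $(o,e,\zeta(\kappa_e,x))$. Predict its symbol at the index of $\kappa_e$, taking the preceding symbols from $\chi$. Then add the two predictions.

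Draw an inner constraint and its label from the strategy. Call one of its four words *mispredicted* if the predictor, run on that word's own prefix, errs at the index of the corresponding key.

Fix $g$, one of its objects $o$, and $e$. Let $\phi(i,\zeta)$ be the probability that a sample from $\lambda_{(o,e,\zeta)}$ is mispredicted at $i$. Its uniform average over $(i,\zeta)$ is at most $\delta$. By Lemma 2(i) and the bound on inadmissible pairs, the probability that $\kappa_e=\kappa$ and entry $x$ of $o$ is read is at most 8 times the uniform probability of $(\kappa,x)$. So this choice of $(o,e)$ contributes at most $8\delta$ to the expected number of mispredicted words. There are eight choices, giving a total of at most $64\delta$.

If the label is allowed and no word is mispredicted, the comparison holds for the four tables $\hat\Pi$ defined by the joint commitment. It therefore fails for these tables with probability at most $65\delta$. Given $(g,K)$, the joint commitment has law $\lambda_{(g,K)}$ whichever comparison is drawn, so the tables are independent of the comparison. By Markov's inequality and Lemma 2(iii), they decode to an allowed label of $g$, except with probability $65\delta/\rho$.

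Except with a further probability $\delta$, the joint commitment agrees with the values $\chi_1,\chi_2,\chi_3$ of the three separate commitments. Hence, for some fixed $K$, the values

$$\mathrm{Dec}\,\hat\Pi(o_j,K,\chi_j),\qquad j=1,2,3,$$

form an allowed label of a random $g$ with probability at least $1-65\delta/\rho-\delta>1-\gamma/2$. Given $g$, each $\chi_j$ has law $\lambda_{(o_j,K)}$. The law of each decoded value thus depends only on its outer variable, and its support has size at most $L$. This is an outer $L$-strategy, contradicting Eq. (12). ∎

### Proof of Theorem 4

*One copy.* We first take $r=1$ and $|T|\le L$. Write $\sum_T\min\{P_A,P_B\}=1-\theta$. We claim that $\theta\ge\delta/36$.

The mixture $P_A$ arises from a distribution $\mu$ on constraints and allowed labels, with $j$ uniform and independent. By balance, the law of $(\omega,j)$ given $B=(v,y)$ does not depend on $y$. Therefore,

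$$P_B(\omega,j,y)=P_B(\omega,j)\,\lambda_{v_j(\omega)}(y)$$

for some distributions $\lambda_v$. Since $v_0$ belongs to every constraint, we may take $P_B(\omega|j=0)=\pi(\omega)$.

For each $v$, at most $L$ of its values occur in triples of $T$. Move the remaining mass of $\lambda_v$ onto one of these values, or onto any one value if none occurs. This does not decrease $P_B$ on $T$. Now every $\lambda_v$ has support of size at most $L$, and $\mathrm{TV}(P_A,P_B)\le\theta$.

By the triangle inequality, if two joint laws are within distance $\theta$, their conditional laws are within $2\theta$ on average under the first. We apply this to $y$ given $(\omega,j)$, and to $\omega$ given $j$. It yields

$$\mathbb E_{\omega\sim\mu}\sum_j\mathrm{TV}\big(\mu_{\sigma_j|\omega},\lambda_{v_j(\omega)}\big)\le18\theta,\qquad \mathrm{TV}(\mu_\omega,\pi)\le18\theta. \tag{14}$$

For each $\omega$, draw an allowed label from $\mu(\cdot|\omega)$, chosen arbitrarily if $\mu(\omega)=0$. Change each coordinate by an optimal coupling so that it has law $\lambda_{v_j(\omega)}$. This is an $L$-strategy. By Eq. (14), some coordinate changes with probability at most $18\theta$ when $\omega\sim\mu$, and at most $36\theta$ when $\omega\sim\pi$. Thus $1-36\theta\le1-\delta$, as claimed.

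*Several copies.* Now put $\theta=\delta/36$ and let $|T|\le L/r$. Let $T_0$ be the set of all coordinates of elements of $T$, so that $|T_0|\le L$. For single-copy mixtures $P_A'$ and $P_B'$, we have shown that

$$\min_{f:T_0\to[0,1]}\ \sum_{w\in T_0}\big[f(w)P'_A(w)+(1-f(w))P'_B(w)\big]\le1-\theta.$$

By the minimax theorem, one $f$ works for all such mixtures. Put $f_A=f$ and $f_B=1-f$ on $T_0$, and set both to zero elsewhere. Then

$$m_A+m_B\le1-\theta,\qquad m_A:=\max_a\mathbb E[f_A(W)|A=a],\quad m_B:=\max_b\mathbb E[f_B(W)|B=b].$$

For $(w_1,\dots,w_r)\in T$, the empirical averages of $f_A$ and $f_B$ sum to 1. So either the first is at least $m_A+\theta/2$, or the second is at least $m_B+\theta/2$. By Hoeffding's inequality, the first event has probability at most $e^{-r\theta^2/2}$ under every product of posteriors given $A$, and hence under $P_A$. The same bound holds for the second event under $P_B$. Adding the two bounds proves the theorem. ∎
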